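# Online KSD Thinning Does Not Outgrow Its Minimum Dictionary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Online thinning with the kernelized Stein discrepancy (KSD) adds each new sample to a dictionary and then deletes points greedily, subject to an error budget and a minimum size $f(t)$. Its experiments use zero budget, and its analysis gives no upper bound on the number of points retained. We ask how many points the zero-budget algorithm keeps. For independent or logarithmically subsampled streams, distantly dissipative targets, and the IMQ or RBF kernel, we prove that the excess over $f(t)$ has stretched-exponential tails, uniformly in $t$ and $f$. We deduce that the algorithm is consistent if and only if $f(t)\to\infty$, with mean squared KSD $O(1/f(t))$. We also examine its reported adaptation to the number of modes of the target. In the limit of many distant Gaussian modes, the dictionary grows linearly if the modes are wide and stays bounded on average if they are narrow.

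## 1 Introduction

A posterior sample may cost one simulation or one stored neural network, so a compression method needs a memory guarantee as well as an error guarantee. Hawkins, Koppel and Zhang (2022) introduced KSD Thinning (KSDT), which decides for itself how many samples to keep. Their theorem assumes that the dictionary $D_t$ has *at least* $f(t)$ points and bounds the mean squared KSD by $Ct\log t/f(t)^2$. It does not show that any point is ever deleted.

All their experiments use the budget $\epsilon=0$. In one of them the floor $f$ is held at 10, and the algorithm retains 24 points for a four-mode mixture and 40 for a ten-mode mixture. They interpret this as automatic adaptation to the target.

A finite run cannot distinguish two explanations. The dictionary might be growing slowly towards a consistent representation, in which case the floor is unnecessary. Alternatively it might have reached an equilibrium, in which case further sampling never removes the error. This leads to our question:

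> *With zero budget, how far above its floor does the dictionary grow?*

There is a reason to expect growth. Adding an independent sample lowers the expected squared KSD of a Monte Carlo estimate, and if the kernel features were orthonormal, KSDT would never delete anything. We show that the equilibrium explanation is nevertheless correct for the streams of Section 2.3.

### 1.1 Related Work

The closest work is Hawkins et al. (2022). Chakraborty et al. (2023) apply KSD thinning to reinforcement learning, again with a lower bound on the coreset size. The add/drop rules of Paige et al. (2016) and Chen et al. (2019) prescribe the size in advance.

Finite-memory theorems exist for online kernel methods that refit their weights (Engel et al., 2004; Koppel et al., 2019). They use a positive tolerance, under which retained points form a packing of a compact set. Here the tolerance is zero, the weights are equal and the domain is unbounded, so that argument is unavailable.

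Kernel thinning and its Stein variants achieve faster error rates at a prescribed size (Dwivedi and Mackey, 2024; Li et al., 2024). We do not compete with those rates. Our subject is the size that KSDT selects.

Our proofs use the convergence theory and coercive Stein test functions of Gorham and Mackey (2017), and exponential drift arguments in the style of Hajek (1982). Section 4 uses the decoupling of distant modes under the KSD, studied by Wenliang and Kanagawa (2020) and Bénard et al. (2023).

### 1.2 Contributions

| Analysis | Bound on expected size | Mean squared KSD | Floor giving consistency |
|---|---|---|---|
| Hawkins et al. (2022) | $t$ (trivial) | $O(t\log t/f(t)^2)$ | $f(t)/\sqrt{t\log t}\to\infty$ suffices |
| This work | $f(t)+C$ | $O(1/f(t))$ | $f(t)\to\infty$ is necessary and sufficient |

- **C1.** Theorem 1 gives what is, to our knowledge, the first memory bound for zero-budget KSDT. The bound on the expected size is optimal up to an additive constant.
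- **C2.** Theorem 2 characterizes consistency. It covers the floor $\sqrt{t\log t}$ used in the original experiments, where the earlier error bound does not tend to zero.
- **C3.** Theorem 3 shows that adaptation to the number of modes occurs for wide modes and fails for narrow ones.

## 2 Online KSD Thinning with Zero Budget

### 2.1 Kernelized Stein Discrepancy

The target $P$ has a positive $C^1$ density $p$ on $\mathbb R^d$, with score $s=\nabla\log p$. The base kernel $k$ is either the IMQ kernel $(1+|x-y|^2)^{-1/2}$ or an RBF kernel $e^{-\tau_0|x-y|^2}$. The Stein kernel is

$$k_0(x,y)=s(x)\cdot s(y)\,k+s(y)\cdot\nabla_xk+s(x)\cdot\nabla_yk+\nabla_x\cdot\nabla_yk .$$

It satisfies $\int k_0(x,y)\,P(dx)=0$. Write $\kappa(x)=k_0(x,x)$ and $\bar\kappa=\int\kappa\,dP$.

A dictionary $D$ is a list of $n=|D|$ points, possibly with repetitions, and $q_D$ is its empirical measure. With $\|\cdot\|$ the norm of the reproducing kernel Hilbert space (RKHS) of $k_0$, put

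$$S_D=\sum_{y\in D}k_0(y,\cdot),\qquad E_D=\|S_D\|^2,\qquad u_D=E_D/n^2=\mathrm{KSD}(q_D)^2 .$$

We write $D+x$ and $D-y$ for insertion and deletion.

### 2.2 Outer and Inner Loops

A *floor* is a function with $f(1)=1$ and $f(t+1)-f(t)\in\{0,1\}$. A constant floor $F$ means $f(t)=\min(t,F)$. Starting from $D_0=\emptyset$, step $t$ does the following.

1. Receive $x_t$. Set $D=D_{t-1}+x_t$ and $M^2=u_D$.
2. While $|D|>f(t)$, find $y\in D$ minimizing $u_{D-y}$, breaking ties by age. If $u_{D-y}<M^2$, delete $y$. Otherwise leave the loop.
3. Set $D_t=D$.

These are Algorithms 1 and 2 of Hawkins et al. with $\epsilon=0$. Their printed while-condition is strict and would fail on entry at zero budget. Since their experiments do delete points, we read it as non-strict.

Write $n_t=|D_t|$ and $S_t=S_{D_t}$. We always have $n_t\ge f(t)$ and $u_{D_t}\le M^2$.

### 2.3 Sample Stream Requirement

Let $Q_t$ be the conditional law of $x_t$ given the past. Fix $\lambda>0$. We call the stream *admissible* if

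$$\int e^{\lambda|x|}\,|Q_t-P|(dx)\le\frac1{1+n_{t-1}+\|S_{t-1}\|}\qquad\text{for all }t. \tag{1}$$

This includes two cases.

- **Case 1.** The samples are independent draws from $P$.
- **Case 2.** The samples come from a Markov kernel $\Pi$ with $\int V\,d|\Pi^l(x,\cdot)-P|\le CV(x)\varrho^l$, where $\varrho<1$ and $V(x)\ge e^{\lambda|x|}$. The chain is advanced $\lceil\log(CV(x_{t-1})(1+n_{t-1}+\|S_{t-1}\|))/\log(1/\varrho)\rceil$ steps to produce $x_t$.

We also consider the *SPMCMC rule* of Chen et al. (2019), which takes $x_t$ to be the minimizer of $u_{D_{t-1}+y}$ among $m$ candidates $y$. Results that cover this rule say so explicitly.

## 3 Memory and Convergence

### 3.1 Preliminaries

**Definition 1.** The target is *distantly dissipative* if $s$ is Lipschitz and

$$\liminf_{r\to\infty}\ \inf_{|x-y|=r}\ -\frac{(s(x)-s(y))\cdot(x-y)}{r^2}>0 .$$

We assume this throughout. Finite Gaussian mixtures with a common covariance are examples. For a large constant $C_0$, the assumption gives

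$$U(x):=C_0-s(x)\cdot x\asymp1+|x|^2\asymp\kappa(x),\qquad \int U\,dP=C_0+d, \tag{2}$$

and it implies that $P$ has sub-Gaussian tails.

We use the following case of Theorem 7 of Gorham and Mackey (2017).

**Fact.** For these targets and kernels, a tight sequence of probability measures whose KSD tends to zero converges weakly to $P$.

**Definition 2.** Let $\gamma=1/(25d)$. A dictionary of size $n$ is *accurate* if $E_D\le n^{1+\gamma}$. It is *stable* if $n\ge2$ and $u_{D-y}\ge u_D$ for every $y\in D$.

If $n_t>f(t)$, the inner loop ended with a rejected deletion, so $D_t$ is stable.

### 3.2 Results

In this section, constants depend only on $P$, $k$ and $\lambda$.

**Theorem 1 (Memory).** *There are $C,c>0$ such that, for every admissible stream, every floor $f$, every $t\ge1$ and every $z\ge0$,*

$$\Pr\big(|D_t|>f(t)+z\big)\le C\exp(-cz^{\gamma}).$$

Summing over $z$ and applying the Borel–Cantelli lemma give the following.

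**Corollary 1.** *We have $f(t)\le\mathbb E|D_t|\le f(t)+C$. Almost surely, $|D_t|\le f(t)+O((\log t)^{1/\gamma})$.*

The mechanism is that the reference level $M$ is set *after* the new sample arrives. The first deletion can therefore leave slack, which the loop spends on further deletions. For a large, stable, accurate dictionary, measure squared KSD in units of $n^{-2}$. Up to vanishing errors, the mean slack is at least $\bar\kappa$ and each further deletion costs at most $\bar\kappa$.

This gives at least one deletion per arrival on average, which is exactly the critical rate. Rounding breaks the tie. Equality would force the slack to be an integer multiple of $\bar\kappa$ almost everywhere, and we show that this would make $\kappa$ constant.

**Theorem 2 (Consistency).** *Consider an admissible stream.*

*(a) For every floor, $\mathbb E[\mathrm{KSD}(q_{D_t})^2]\le C/f(t)$. This also holds under the SPMCMC rule with any batch sizes, provided the first candidate in each batch satisfies (1).*

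*(b) If $f$ is bounded, then for every $\delta>0$ there is $c_{\delta,f}>0$ such that $\Pr(\mathrm{KSD}(q_{D_t})<c_{\delta,f})\le\delta$ for all $t$.*

*Hence, for admissible streams, the KSD tends to zero in probability if and only if $f(t)\to\infty$.*

For example, the floor $\sqrt{t\log t}$ gives expected size $\sqrt{t\log t}+O(1)$ and mean squared KSD $O((t\log t)^{-1/2})$. Both theorems are proved in Appendix A.

## 4 Adaptation to Target Complexity

The constant in Corollary 1 depends on the target, so it could still increase with the number of modes. We study this with the IMQ kernel, a constant floor $F$, and the SPMCMC rule with $m\ge1$ independent candidates from

$$P=\frac1K\sum_{i=1}^K\mathcal N(c_i,\sigma^2I_2).$$

**Theorem 3 (Wide and Narrow Modes).** *Fix $t$, $F$, $m$ and $\sigma$. As $K\to\infty$ and $\min_{i\ne j}|c_i-c_j|\to\infty$, the expected size $\mathbb E|D_t|$ converges to a limit $N_\beta(t)$ that depends only on $t$, $F$ and $\beta=m\sigma^2$.*

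*(a) If $\beta>1$, there is $c_\beta>0$ such that $N_\beta(t)\ge c_\beta t$ for all $t$.*

*(b) There is an absolute constant $\beta_0>0$ such that, if $\beta\le\beta_0$, then*

$$\sup_T\frac1T\sum_{t\le T}N_\beta(t)<\infty .$$

Part (a) confirms adaptation for wide modes, where adding modes makes the dictionary arbitrarily large. In part (b), every sample comes from a new mode, and the dictionary still stays bounded on average. The limit in $K$ is taken before the limit in time. The proof is in Appendix B.

## 5 Conclusion

On admissible streams, zero-budget KSDT keeps only boundedly many points, on average, beyond those it is forced to keep. Its floor therefore determines both its memory and its consistency.

The results have three limitations. First, the constants in Theorem 1 come from compactness and are not explicit. Second, Theorem 1 does not cover consecutive MCMC iterates or the SPMCMC rule with $m\ge2$. The original adaptation experiment used $m=5$, which only Theorems 2(a) and 3 cover. Third, we have not determined what happens for $\beta_0<\beta\le1$.

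## Appendix A: Memory and Convergence Results

Lemma 1 computes the cost of a deletion, and Lemma 2 shows that large dictionaries are rarely inaccurate. Lemma 3 controls outliers, which is needed because $\kappa$ is unbounded. Lemma 4 gives the negative drift of the size.

**Lemma 1 (Deletion Cost).** *For $n=|D|\ge2$ and $y\in D$,*

$$g_D(y):=(n-1)^2(u_{D-y}-u_D)=\kappa(y)-2S_D(y)+(2n-1)u_D .$$

*Moreover $\int g_D\,dq_D=\int\kappa\,dq_D-u_D$. In particular, a greedy deletion raises $u_D$ by at most $(n-1)^{-2}\int\kappa\,dq_D$.*

**Proof.** Use $E_{D-y}=E_D-2S_D(y)+\kappa(y)$ and $\sum_{y\in D}S_D(y)=E_D=n^2u_D$. ∎

**Lemma 2 (Concentration).** *There is $c>0$ such that, for all $\eta\in(0,1]$, $t\ge1$ and $z\ge0$,*

$$\Pr(\|S_t\|\ge\eta n_t+z)\le4e^{-c\eta z}.$$

*This holds for admissible streams and for the SPMCMC streams of Theorem 2(a).*

**Proof.** The quantity $(\|S_D\|-\eta n)_+=n(\sqrt{u_D}-\eta)_+$ is no larger at the end of the inner loop than at its start. It therefore suffices to control insertions.

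Let $\psi(z)=\cosh(\theta z_+)$. We have $0\le\psi'\le\theta\psi$ and, almost everywhere, $\psi''\le\theta^2\psi$. Hence

$$\psi(z+\delta)\le\psi(z)+\psi'(z)\delta+\tfrac12\theta^2\delta^2e^{\theta|\delta|}\psi(z).$$

Condition on the past and take

$$S=S_{t-1},\qquad z=\|S\|-\eta n_{t-1},\qquad \delta=\|S+k_0(x_t,\cdot)\|-\|S\|-\eta .$$

Since $|\delta|\le1+\sqrt{\kappa(x_t)}$, (1) and (2) bound $\mathbb E[\delta^2e^{\theta|\delta|}]$ uniformly for small $\theta$.

If $z>0$, then

$$\mathbb E\delta+\eta\le\frac{\mathbb E[2S(x_t)+\kappa(x_t)]}{2\|S\|}\le\frac Cz .$$

Here we used $\int S\,dP=0$, $|S(x)|\le\|S\|\sqrt{\kappa(x)}$ and (1). For $a\ge0$ we have $\cosh a-1\le\sinh a\le a\cosh a$. Thus, for every $z$,

$$\mathbb E\psi(z+\delta)\le(1+C_1\theta^2)\psi(z)-\theta\eta(\psi(z)-1).$$

Enlarge $C_1$ if necessary and take $\theta=\eta/(2C_1)$. The right side becomes $(1-\theta\eta/2)\psi(z)+\theta\eta$. Induction gives $\mathbb E\psi(\|S_t\|-\eta n_t)\le2$, and Markov's inequality proves the claim.

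Under the SPMCMC rule, $\delta$ is at most its value for the first candidate. Since $\psi$ is nondecreasing, the same bound applies. ∎

**Lemma 3 (Outlier Control).** *Along any sequence of stable, accurate dictionaries with $n\to\infty$, the measures $q_D$ converge weakly to $P$ and $\int\kappa\,dq_D\to\bar\kappa$.*

**Proof.** Sums run over $x\in D$, and we drop the subscript $D$. Accuracy gives $E\le n^{1.04}$. Stability and Lemma 1 give

$$2S(x)-\kappa(x)\le2n^\gamma\qquad(x\in D). \tag{3}$$

*Step 1: Gaussian mixtures.* For a nonzero finite measure $\mu$ on $(0,\infty)$ with finite second moment, put $\Phi_\mu(z)=\int e^{-\tau|z|^2}\mu(d\tau)$. Let $H_\mu$ be the RKHS of $\Phi_\mu(x-y)$. A superscript $\mu$ denotes an object built from this base kernel, and a numerical superscript denotes a point mass.

Our base kernel corresponds to $\nu=\delta_{\tau_0}$ (RBF) or to $\nu(d\tau)=(\pi\tau)^{-1/2}e^{-\tau}d\tau$ (IMQ). With $z=x-y$,

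$$k_0^\mu(x,y)=\int\Big[s(x)\cdot s(y)+2\tau(s(x)-s(y))\cdot z+2\tau d-4\tau^2|z|^2\Big]e^{-\tau|z|^2}\mu(d\tau). \tag{4}$$

In particular $E^\mu=\int E^\tau\mu(d\tau)$, which is monotone in $\mu$.

Let $\mathcal AG=s\cdot G+\nabla\cdot G$. By the reproducing property, the functional $G\mapsto\sum\mathcal AG(x)$ on $H_\mu^d$ has a representer $G^\mu$ satisfying $\|G^\mu\|^2=E^\mu$ and $\mathcal AG^\mu=S^\mu$.

Chebyshev's association inequality gives $\int\tau^je^{-\tau|z|^2}\mu(d\tau)\le C_\mu\Phi_\mu(z)$ for $j=1,2$. Also, $s(x)\cdot s(y)\ge\frac12|s(x)|^2-\frac12|s(x)-s(y)|^2$. Since $s$ is Lipschitz, (4) yields

$$k_0^\mu(x,y)\ge\big(\tfrac12|s(x)|^2-C_\mu|z|^2\big)\Phi_\mu(z). \tag{5}$$

Suppose $\mu$ is fixed and supported away from zero. The right side of (5) is negative only if $|z|\ge c|s(x)|$, and it is then at least $-Ce^{-c'|s(x)|^2}$. Therefore, for large $n$,

$$S^\mu(x)\ge\kappa^\mu(x)-1\qquad\text{if }x\in D\text{ and }|x|\ge\log n. \tag{6}$$

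*Step 2: The bulk.* The field $G(x)=xe^{-\alpha|x|^2}$ has squared norm $d/(2\alpha)$ in $H_{\delta_\alpha}^d$. It satisfies $U(x)e^{-\alpha|x|^2}\le C_0+d-\mathcal AG(x)$. Hence

$$\sum U(x)e^{-\alpha|x|^2}\le(C_0+d)n+\sqrt{dE^\alpha/(2\alpha)} .$$

Comparing the Fourier transforms of the base kernels gives $E^\alpha\le(\tau/\alpha)^{d/2}E^\tau$ for $\alpha\le\tau$. We choose $\alpha$ and a radius $\rho$ as follows.

- For RBF, take $\alpha=n^{-2\gamma}$ and $\rho=n^{3\gamma/4}$. The square root is at most $C\alpha^{-1/2-d/4}\sqrt E=O(n^{0.58})$.
- For IMQ, integrating over $\tau\in[\alpha,2\alpha]$ gives $E^\alpha\le C\alpha^{-1/2}E$ for $\alpha\le1$. Take $\alpha=n^{-0.62}$ and $\rho=n^{0.305}$. The square root is at most $C\alpha^{-3/4}\sqrt E=O(n^{0.985})$.

In both cases $\alpha\rho^2\to0$, so

$$\sum_{|x|\le\rho}U(x)\le(C_0+d+o(1))\,n. \tag{7}$$

*Step 3: The tail.* We claim that

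$$\sum_{|x|>\rho}\kappa(x)=o(n). \tag{8}$$

For RBF, (3) and (6) show that $\kappa(x)\le2n^\gamma+2$ whenever $|x|\ge\log n$. The sum in (8) is therefore eventually empty.

For IMQ, we separate short-range and long-range interactions. Put $\chi(\tau)=\min(1,e^{1-B\tau})$ and split $\nu$ into $\nu_{\rm far}=\chi\nu$ and $\nu_{\rm near}=(1-\chi)\nu$. Fix $B$ so large that $\kappa^{\rm near}\ge\frac45\kappa$. Let $R=n^{0.25}$ and $L=n^{0.3}$, and define

$$w(x)=\exp\!\Big(-\frac{\sqrt{R^2+|x|^2}-R}{L}\Big),\qquad v=1-w .$$

Then $0\le v(x)\le n^{-0.55}|x|^2$ and $|\nabla w(x)|\le n^{-0.55}|x|w(x)$.

The measure $\nu_{\rm near}$ is supported on $[1/B,\infty)$. For $|x|\ge\log n$, (6) gives $S^{\rm near}(x)\ge\frac34\kappa(x)$. For $|x|<\log n$, the bound $|S^{\rm near}(x)|\le\sqrt{E\kappa(x)}$ gives $v(|S^{\rm near}|+\kappa)=O(n^{-0.03}\log^3n)$. Thus

$$\sum vS^{\rm near}\ge\tfrac34\sum v\kappa-o(n). \tag{9}$$

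For the far part, we show that multiplication by $w$ has norm at most $e^{R/(2L)}$ in the sense needed below. Let $h$ be the Lévy density with Laplace transform $\xi\mapsto e^{-\sqrt\xi/L}$. Then $w=\Phi_{\mu_w}$ for the probability measure $\mu_w(d\tau)=e^{R/L-R^2\tau}h(\tau)\,d\tau$.

The convolution of $h$ with $(\pi\tau)^{-1/2}$ has Laplace transform $\xi^{-1/2}e^{-\sqrt\xi/L}$. It therefore equals $(\pi\tau)^{-1/2}e^{-1/(4L^2\tau)}$, which is at most $(\pi\tau)^{-1/2}$. The logarithm of $\chi(\tau)e^{-\tau}$ is $(B+1)$-Lipschitz. Once $R^2\ge B+1$, these facts imply

$$\mu_w*\nu_{\rm far}\le e^{R/L}\nu_{\rm far}.$$

The function $w$ has norm one in $H_{\mu_w}$. A product of RKHS functions lies in the RKHS of the product kernel, with norm at most the product of their norms (Aronszajn, 1950). With $G=G^{\rm far}$, this gives

$$\Big|\sum\mathcal A(wG)\Big|\le\sqrt{E^{\rm far}\,E^{\mu_w*\nu_{\rm far}}}\le e^{R/(2L)}E^{\rm far}.$$

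We also have $|G(x)|\le\sqrt E$. Moreover $\sum|x|w(x)=O(n)$, by (7) and because $|x|w(x)\le1$ for $|x|>\rho$ and large $n$. Consequently

$$\sum vS^{\rm far}=E^{\rm far}-\sum\mathcal A(wG)+\sum\nabla w\cdot G\ge-Cn^{-0.05}E-Cn^{0.45}\sqrt E=-o(n). \tag{10}$$

Multiply (3) by $v$ and sum. By (9) and (10),

$$\tfrac12\sum v\kappa\le2n^\gamma\sum v+o(n).$$

Points with $\kappa\ge8n^\gamma$ contribute at most $\frac14\sum v\kappa$ to the right side. The remaining points contribute $O(n^{2\gamma+0.45})=o(n)$. Hence $\sum v\kappa=o(n)$. Since $v\ge\frac12$ on $\{|x|>\rho\}$ for large $n$, this proves (8).

*Step 4: Conclusion.* By (2), (7) and (8), $\limsup\int U\,dq_D\le\int U\,dP$. The sequence is therefore tight, and the Fact gives weak convergence to $P$. Weak convergence together with this bound makes $U$ uniformly integrable. Since $\kappa\le CU$, we obtain $\int\kappa\,dq_D\to\bar\kappa$. ∎

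**Lemma 4 (More Than One Deletion per Arrival).** *Let $r(D,x)$ be the number of deletions that the inner loop makes from $D+x$ when the floor is 1. There is an integer $J\ge2$ such that every stable, accurate $D$ with $|D|\ge J$ satisfies*

$$\int\min(r(D,x),J)\,P(dx)\ge1+1/J .$$

**Proof.** Suppose not. Then for each $i\ge2$ there is a stable, accurate $D_i$ with $|D_i|\ge i$ and

$$\int\min(r(D_i,x),i)\,P(dx)<1+1/i . \tag{11}$$

*Step 1: The limiting slack.* Let $\Gamma_i$ be the law of $(y,g_{D_i}(y))$ for $y$ uniform on $D_i$. Its second coordinate is nonnegative by stability, and has mean at most $\bar\kappa+o(1)$ by Lemmas 1 and 3. Along a subsequence, $\Gamma_i$ converges weakly to a law $\Gamma$ on pairs $(y,b)$. This law has first marginal $P$ and satisfies $\int b\,d\Gamma\le\bar\kappa$. Define

$$A(x)=\sup_{(y,b)\in\operatorname{supp}\Gamma}\big(2k_0(x,y)-b\big),\qquad N(x)=\max\big(0,\lceil A(x)/\bar\kappa\rceil\big).$$

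The function $A$ is lower semicontinuous, and for now it may take the value $+\infty$.

*Step 2: Counting deletions.* We show that $\liminf_ir(D_i,x)\ge N(x)$ for every fixed $x$. Write $D=D_i$ and $n=|D|$.

Since $u_D\to0$, we have $|S_D(x)|\le n\sqrt{u_D\kappa(x)}=o(n)$. Expanding $u_{D+x}=(E_D+2S_D(x)+\kappa(x))/(n+1)^2$ then gives $(2n+1)u_{D+x}-(2n-1)u_D\to0$. By Lemma 1, uniformly in $y\in D$,

$$n^2\big(u_{D+x}-u_{D+x-y}\big)=2k_0(x,y)-g_D(y)+o(1).$$

Let $D^{(j)}$ be the result of $j$ greedy deletions from $D+x$, and let $M^2=u_{D+x}$. Every point of $\operatorname{supp}\Gamma$ is a limit of atoms of the $\Gamma_i$. Hence

$$\liminf_i n^2(M^2-u_{D^{(1)}})\ge A(x).$$

For fixed $j$, Lemma 3 shows that the mean of $\kappa$ over $D^{(j)}$ is at most $\bar\kappa+o(1)$. Applying Lemma 1 repeatedly gives

$$\liminf_i n^2(M^2-u_{D^{(j)}})\ge A(x)-(j-1)\bar\kappa .$$

The right side is positive for every positive integer $j\le N(x)$. Each such deletion is therefore eventually accepted, as claimed.

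*Step 3: Excluding equality.* On $\operatorname{supp}\Gamma$ we have $A(y)\ge2\kappa(y)-b$. By (11) and Fatou's lemma,

$$\bar\kappa\ge\int\bar\kappa N\,dP\ge\int A\,dP\ge\int(2\kappa(y)-b)\,d\Gamma\ge\bar\kappa .$$

Equality holds throughout. Since $P$ has full support, there is a dense set $\Omega$ such that each $y\in\Omega$ has a partner $b$ with $(y,b)\in\operatorname{supp}\Gamma$ and

$$A(y)=2\kappa(y)-b\in\bar\kappa\,\mathbb Z .$$

For $x,y\in\Omega$, the definition of $A$ gives $A(x)\ge2k_0(x,y)-2\kappa(y)+A(y)$. Put $H=A-\kappa$. Exchanging $x$ and $y$, we obtain

$$|H(x)-H(y)|\le\kappa(x)+\kappa(y)-2k_0(x,y).$$

By (4) and the Lipschitz property of $s$, the right side is $O(|x-y|^2)$ on bounded sets. Any two points of $\Omega$ can be joined, within a bounded part of $\Omega$, by $l$ steps of length $O(1/l)$. Letting $l\to\infty$ shows that $H$ is constant on $\Omega$.

Thus $\kappa$ takes values in a translate of $\bar\kappa\mathbb Z$ on a dense set. Being continuous on $\mathbb R^d$, it is constant. This contradicts (2). ∎

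**Proof of Theorem 1.** Apply Lemma 2 with $\eta=\frac12n^{(\gamma-1)/2}$ and $z=\frac12n^{(1+\gamma)/2}$, and sum over $n\ge a$. This gives, uniformly in $j$,

$$\Pr(n_j\ge a,\ D_j\text{ is not accurate})\le Ce^{-ca^\gamma}. \tag{12}$$

Fix $t$, and put $F=f(t)$ and $c_0=1/(4J)$. By enlarging $C$, we may assume $z\ge4J^2$. For $j\le t$, define

$$\xi_j=\begin{cases}1-\min(r(D_{j-1},x_j),J)&\text{if }n_{j-1}>F+z/2\text{ and }D_{j-1}\text{ is accurate},\\-1&\text{otherwise.}\end{cases}$$

In the first case $D_{j-1}$ is stable, and the floor cannot block any of the first $J$ deletions. Hence $n_j-n_{j-1}\le\xi_j$ in that case. By Lemma 4 and (1), the conditional mean of $\xi_j$ is then at most $-1/J+J/n_{j-1}\le-2c_0$. The bound $-2c_0$ also holds in the second case.

Suppose $n_t>F+z$. Let $j_0$ be the last time in $\{0,\dots,t\}$ at which

$$n_j\le F+z/2+c_0(t-j).$$

This time exists because $n_0=0$. The size increases by at most one per step, so $l:=t-j_0-1\ge1$. There are two possibilities.

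First, some $D_j$ with $j_0<j<t$ may be inaccurate. Its size exceeds $z/2+c_0(t-j)$. By (12), this has probability at most

$$\sum_{i\ge1}Ce^{-c(z/2+c_0i)^\gamma}\le C'e^{-c'z^\gamma}.$$

Otherwise all these dictionaries are accurate, and

$$\sum_{j=t-l+1}^t(\xi_j+2c_0)\ge n_t-n_{j_0+1}+2c_0l\ge z/4+c_0l .$$

For each fixed $l$, the Azuma–Hoeffding inequality bounds the probability that the left side reaches $z/4+c_0l$ by

$$\exp\!\Big(-\frac{2(z/4+c_0l)^2}{lJ^2}\Big)\le\exp\!\Big(-\frac{c_0z+2c_0^2l}{J^2}\Big).$$

Summing over $l$ completes the proof. ∎

**Proof of Theorem 2.** For (a), take $\eta=f(t)^{-1/2}$ and $Z=(\|S_t\|-\eta n_t)_+$. Lemma 2 gives $\mathbb EZ^2\le Cf(t)$. The claim follows from $\mathrm{KSD}(q_{D_t})\le\eta+Z/f(t)$.

For (b), Theorem 1 gives an $N$ such that $\Pr(n_t>N)\le\delta$ for all $t$. It remains to show that $\inf_{1\le|D|\le N}E_D>0$.

For both kernels, (5) gives $k_0(x,y)\ge-C|x-y|$. If $x$ is a point of largest norm in $D$, then

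$$\sqrt{E_D\,\kappa(x)}\ge S_D(x)\ge\kappa(x)-2CN|x| .$$

By (2), $E_D\to\infty$ as $|x|\to\infty$. By continuity, the infimum is attained. It is positive by the Fact applied to a constant sequence, because $P$ has no atoms. ∎

## Appendix B: Proof of Theorem 3

**The limiting process.** Fix $t$ and write each of the $mt$ candidates as $c_I+\sigma Z$, with $Z$ standard normal. With probability tending to one, their component indices are distinct.

The score at a candidate is $-Z/\sigma+o(1)$ in probability. Indeed, component $i$ has posterior weight at most

$$\exp\big(-|c_i-c_I|^2/(2\sigma^2)+|Z||c_i-c_I|/\sigma\big).$$

The sum over $i\ne I$ of these bounds times $|c_i-c_I|$ tends to zero, because separated centres number $O(r^2)$ in any ball of radius $r\ge1$.

Thus the off-diagonal entries of the candidates' Stein matrix tend to zero, and the diagonal entries tend to $2+|Z|^2/\sigma^2$. Almost surely no comparison is tied for the limiting matrix. Since $n_t\le t$, its expectation converges to that of the algorithm run on the diagonal matrix.

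In that process the SPMCMC rule picks the smallest diagonal entry. After multiplying by $\beta/2$, the arrivals have independent weights $\omega_t\sim\beta+\mathrm{Exp}(1)$. A dictionary of size $n$ and mean weight $a\ge\beta$ has $E=na$ and $u=a/n$. Greedy deletion removes the heaviest point and never increases $a$. Let $a_t$ and $u_t$ be the values after step $t$.

**Part (a).** We have

$$a_t\le a_{t-1}+\frac{\omega_t-a_{t-1}}{n_{t-1}+1}.$$

Unrolling this bounds $a_t$ by a convex combination of $\omega_1,\dots,\omega_t$. The ratio of the coefficient of $\omega_j$ to that of $\omega_{j+1}$ is $n_j/(n_{j-1}+1)\le1$. The coefficients are therefore nondecreasing, so

$$a_t\le\max_{l\le t}\frac1l\sum_{j>t-l}\omega_j .$$

These averages form a reverse martingale in $l$. Doob's $L^2$ inequality gives $\sup_t\mathbb Ea_t<\infty$.

The function $(n,E)\mapsto n^2/E$ is convex, and the inner loop does not decrease $1/u$. Hence, for $t\ge2$,

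$$\frac1{u_t}\ge\frac1{u_{t-1}}+\frac2{a_{t-1}}-\frac{\omega_t}{a_{t-1}^2}.$$

Since $\mathbb E\omega_t=\beta+1$ and $a_{t-1}\ge\beta$, the expected increment is at least $(1-1/\beta)\,\mathbb E[1/a_{t-1}]$. By Jensen's inequality, this is bounded below by a positive constant. Finally $n_t=a_t/u_t\ge\beta/u_t$, which proves (a).

**Part (b).** Let $t>F$, and condition on $n=n_{t-1}$ and $a=a_{t-1}$. If $\omega_t>(2+1/n)a$, the insertion raises $u$. The heaviest point is then deleted, and $a_t\le a$. In all cases, therefore,

$$a_t\le a\Big(1+\frac\zeta{n+1}\Big),\qquad \zeta=\Big(\frac{\omega_t}a-1\Big)\mathbf 1\{\omega_t\le(2+1/n)a\}\in[-1,2].$$

Let $\Delta(a)=\int_0^{2a}(1-x/a)e^{-x}dx$. Pairing $x$ with $2a-x$ shows that $\Delta(a)>0$. Also $\Delta$ is continuous, is at most 1, and tends to 1 at infinity. Set

$$\Delta_1=\inf_{a\ge1/50}\Delta(a)>0,\qquad \ell=6/\Delta_1\ge6,\qquad \beta_0=1/(2\ell).$$

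For $\beta\le\beta_0$, integration against the density $e^{\beta-x}\mathbf 1\{x\ge\beta\}$ gives

$$\mathbb E\zeta\le e^\beta\big(-\Delta(a)+\beta+2ae^{-2a}/n\big)\le-\Delta(a)+2\beta+1/n .$$

Now suppose $n\ge\max(12,F+2)$. If $\omega_t\ge5a$, at least three deletions are accepted, because after each of the first three

$$u\le\frac a{n-2}<\frac{(n+5)a}{(n+1)^2}\le M^2 .$$

Thus $n_t\le n+\xi$, where $\xi=1-3\cdot\mathbf 1\{\omega_t\ge5a\}$.

If $a\le1/50$, then $\Pr(\omega_t\ge5a)\ge e^{-0.1}>0.9$, so $\mathbb E\xi\le-1.7$. If $a>1/50$, then $\mathbb E\xi\le1$ and $\ell\Delta(a)\ge6$. In both cases

$$2\,\mathbb E\xi+\ell\,\mathbb E\zeta\le-2+\ell/n .$$

Put $\Lambda_t=n_t^2a_t^\ell$. There is $N_0$, independent of $a$, such that for $n\ge N_0$,

$$\frac{\mathbb E\Lambda_t}{\Lambda_{t-1}}\le\mathbb E\Big[\Big(1+\frac\xi n\Big)^2\Big(1+\frac\zeta{n+1}\Big)^\ell\Big]\le1-\frac2n+O(n^{-2})\le1-\frac1n .$$

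For each $n<N_0$, the ratio $\Lambda_t/\Lambda_{t-1}$ is at most the bounded quantity $(1+1/n)^2(1+\zeta/(n+1))^\ell$. As $a\to\infty$, the mean of this quantity tends to $(1+1/n)^{2-\ell}<1$. The expected increment of $\Lambda$ is therefore bounded above on $\{n<N_0\}$.

Since $a\ge\beta$, the two ranges of $n$ together give

$$\mathbb E[\Lambda_t\mid\text{past}]\le\Lambda_{t-1}-\beta^\ell n_{t-1}+C .$$

Sum over $F<t\le T+1$. As $\mathbb E\Lambda_F<\infty$ and $\Lambda\ge0$, we obtain $\sum_{t\le T}\mathbb En_t=O(T)$. ∎
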